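\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ct}{\mathcal{C}_{\tau}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Event-Triggered Control of Generic Vector Time-Delay Systems with Small Relative Thresholds: The $(n+1)$th Characteristic Root Decides Uniform Dwell Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard event trigger for time-delay systems adds a term $ae^{-bt}$ to a relative threshold of size $\sigma$. Known guarantees of a dwell time, that is, a positive minimum inter-event time, require $b$ not to exceed the decay rate of the closed loop. This paper treats larger $b$, with $\sigma$ small, for time-invariant nonlinear loops that converge uniformly on bounded sets and have an exponentially stable linearization. Let the state dimension be $n\geq2$ and the linearization be generic, as it is for almost all coefficient matrices. Then the critical value of $b$ is the decay rate of the $(n+1)$th characteristic root. Below it, the dwell time is uniform on bounded sets of initial functions. Above it, uniformity fails (for every $a>0$ in linear loops, and for small $a$ in nonlinear ones), yet every single solution still has a dwell time. The last statement is false for oscillatory scalar loops. For almost every loop with one linear delayed term whose matrix has no real eigenvalue, $\sigma$ can be chosen independently of $b$, and even for $a=0$ every non-Zeno solution has a dwell time.
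\end{abstract}

\section{Introduction}\label{Sec1}

\IEEEPARstart{I}{n} event-triggered control, the input is recomputed only when the difference between the state and its last sample reaches a threshold. Such a rule can run on real hardware only if it has a \emph{dwell time}, a positive lower bound on the time between updates. This is more than the absence of \emph{Zeno behavior}, the accumulation of updates in finite time (see \cite{BH,NGC}). For delay-free systems, Tabuada \cite{Tab} showed that a threshold proportional to $\|x(t)\|$ has a dwell time under Lipschitz conditions. The reason is that the speed of the state is at most a multiple of its size.

With a time delay, the speed depends on the whole recent history. The state may run into the origin with nonzero speed, and the relative rule then produces Zeno behavior \cite{ZG}. Zhang, Gharesifard, and Braverman \cite{ZGB} therefore added a term $ae^{-bt}$ to the relative threshold. Their rule applies to general nonlinear time-delay systems and stores no delayed states. They proved a dwell time when $b$ is smaller than a decay rate certified by a Lyapunov functional, and they asked what happens for larger $b$.

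Part of this question has since been answered. It is shown in \cite{Note} that the loop is asymptotically stable and Zeno-free for every $b>0$, but for large $b$ the bound on the inter-event times obtained there deteriorates exponentially with time. The scheme of \cite{Hal} (see also \cite{JZ}) is likewise Zeno-free for every exponent, and has a guaranteed dwell time when the exponent does not exceed the certified decay rate. The same restriction is familiar from purely time-dependent thresholds in consensus problems \cite{SDJ}. Other designs for delay systems impose a dwell time through periodic checking \cite{BP}, or let the trigger use delayed states \cite{DMG}. To our knowledge, it has remained open whether the rule of \cite{ZGB} has a dwell time once its exponential term decays faster than the state, and which property of the plant decides this. We answer these questions for generic plants and small relative thresholds.

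\textit{Statement of Contributions.} We consider time-invariant loops that converge uniformly on bounded sets and have an exponentially stable linearization. Order its characteristic roots so that $0>\re\lambda_1\geq\re\lambda_2\geq\cdots$. The dwell-time results above stop at or before $b=-\re\lambda_1$. Let $n\geq2$, let the linearization be generic (Definition~\ref{D.gen}), and let the relative threshold $\sigma>0$ be small, depending on $b$.
\begin{itemize}
\item If $b<-\re\lambda_{n+1}$, the dwell time is uniform on bounded sets of initial functions (Theorem~\ref{T.unif}). If $b>-\re\lambda_{n+1}$, it is not, provided $a$ is small or the loop is linear (Theorem~\ref{T.sharp} and Corollary~\ref{C.iff}).
\item For every $b$ and every $a>0$, each solution has a dwell time. Its inter-event times are eventually at least $c\sigma$, with $c>0$ independent of the solution (Theorem~\ref{T.each}). This fails for oscillatory scalar loops (Proposition~\ref{P.scalar}).
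\item Suppose the delay enters through one linear term whose matrix has no real eigenvalue. For almost every such plant, one $\sigma$ serves all $a,b>0$, and under the purely relative rule $a=0$ every non-Zeno solution has a dwell time (Theorem~\ref{T.all}).
\end{itemize}
The index $n+1$ arises because the trigger sees the $n$ numbers $x(t)$. These can determine the amplitudes of $n$ modes, but not of $n+1$. The relative term takes care of the $n$ slowest modes, and the exponential term must dominate the rest.

Our main tool is an inequality that bounds a whole solution by its value at one instant. Weighted estimates along vertical lines that avoid the spectrum go back to Agmon and Nirenberg \cite{AN}. Related results for delay equations are the Perron-type theorem of Pituk \cite{Pit}, Henry's theorem on small solutions \cite{Hen}, and the reduction to $n$ leading modes for small delays \cite{Dri}. Here the delay is not small, and the relative size of the perturbation does not tend to zero. For planar delay-free loops, small relative thresholds were analyzed through closed-loop eigenvalues in \cite{PSH}.

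Section~\ref{Sec2} develops the linear tools. Section~\ref{Sec3} contains the results on event-triggered control, and Section~\ref{Sec4} applies them to three examples. Section~\ref{Sec5} lists what remains open.

\section{Preliminaries}\label{Sec2}

We write $\|\cdot\|$ for the Euclidean norm and induced norms, and $s^+=\max\{s,0\}$. The space $\Ct=\mathcal{C}([-\tau,0],\R^n)$ carries the supremum norm $\|\cdot\|_\tau$, and $y_t(s)=y(t+s)$ for $s\in[-\tau,0]$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $L:\Ct\to\R^n$ be bounded and linear, and consider
\begin{equation}\label{lin}
\dot y(t)=Ly_t+g(t).
\end{equation}
The \emph{roots} of $L$ are the zeros of $\det\Delta$, where $\Delta(s)=sI-L(e^{s\cdot}I)$. We list them with multiplicity so that $\re\lambda_1\geq\re\lambda_2\geq\cdots$. A finite set of roots closed under conjugation has a spectral subspace $E\subset\Ct$, whose dimension is their total multiplicity. On $E$ the unforced equation is a linear flow $e^{\Lambda t}$, and $L\phi=(\Lambda\phi)(0)$. For a simple root $\lambda_j$, let $v_j$ span the kernel of $\Delta(\lambda_j)$.

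\begin{definition}[Visible Roots]
A finite set of roots closed under conjugation is \emph{visible} if the map $\phi\mapsto\phi(0)$ is injective on its spectral subspace.
\end{definition}

The empty set is visible. A set of simple roots is visible exactly when its vectors $v_j$ are linearly independent. If there are more than $n$ roots, we put
\[
b_*=-\re\lambda_{n+1},\qquad d=\#\{j:\re\lambda_j\geq-b_*\}.
\]

\begin{definition}[Generic Operator]\label{D.gen}
The operator $L$ is \emph{generic} if it has more than $n$ roots and
\begin{itemize}
\item[(G1)] all roots are simple, and distinct roots with equal real parts are conjugate;
\item[(G2)] any $n$ of the vectors $v_j$ are linearly independent;
\item[(G3)] there is no $t\leq0$ with $\lambda_1e^{\lambda_1t}=\cdots=\lambda_de^{\lambda_dt}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{L.gen}
Fix $n\geq2$, $q\geq1$, and $0=\tau_0<\cdots<\tau_q=\tau$. Then $L\phi=\sum_{l=0}^qA_l\phi(-\tau_l)$ is generic for Lebesgue almost every $(A_0,\dots,A_q)$.
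\end{lemma}

\begin{proof}
If $\det A_q\neq0$, there are infinitely many roots by Hadamard's factorization theorem. Now allow complex matrices. Using $\Delta(\lambda)$ as a coordinate in place of $A_0$ identifies the set $\{(\lambda,A_0,\dots,A_q):\det\Delta(\lambda)=0\}$ with the product of a vector space and the irreducible variety of singular matrices. The function $\partial_\lambda\det\Delta$ does not vanish identically on this set, so its zeros there have dimension less than $(q+1)n^2$. The tuples with a multiple root thus lie in countably many complex submanifolds of positive codimension \cite{Chi}, whose real points form a null set.

Finitely many simple roots, with right and left null vectors normalized by $w_j\Delta'(\lambda_j)v_j=1$, are locally holomorphic in the matrices. Countably many such local families cover all cases. A nontrivial analytic relation holds only on a null set, so it suffices to show that no forbidden relation holds identically on a family. Varying $A_l$ in a direction $Y$ gives
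\begin{equation}\label{var}
\Delta(\lambda_j)\,\delta v_j+\delta\lambda_j\,\Delta'(\lambda_j)v_j=e^{-\lambda_j\tau_l}Yv_j .
\end{equation}
In the next two paragraphs, the roots concerned are relabeled $\lambda_1,\dots,\lambda_r$.

For (G2), suppose $v_1,\dots,v_r$ are identically dependent, with $r\leq n$ minimal. Near a point where any $r-1$ of them are independent, they satisfy a relation $\sum c_jv_j=0$ that is unique up to scale, with holomorphic $c_j\neq0$. At that point choose a row $\eta\neq0$ with $\eta v_j=0$ for all $j$. There are rows $\xi_j$ with $\xi_j\Delta(\lambda_j)=\eta$. Adding a multiple of $w_j$, we arrange that $\xi_j\Delta'(\lambda_j)v_j=0$. Differentiate the relation, multiply by $\eta$, and use \eqref{var}. Since $Y$ is arbitrary,
\[
\textstyle\sum_jc_je^{-\lambda_j\tau_l}v_j\xi_j=0\quad\text{for every }l .
\]
By uniqueness of the relation, $e^{-\lambda_j\tau_l}\xi_j$ is independent of $j$. The case $l=0$ gives $\xi_j=\xi\neq0$, and then each $e^{-\lambda_j\tau_l}$ is independent of $j$. Hence $0=\xi(\Delta(\lambda_1)-\Delta(\lambda_2))=(\lambda_1-\lambda_2)\xi$, a contradiction. By transposition, the same conclusion holds for the $w_j$.

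For (G1), an identity between the real parts of two nonconjugate roots reads $\sum_{j\leq r}c_j\lambda_j=0$, with $2\leq r\leq4$ and nonzero constants $c_j$. By \eqref{var}, $\delta\lambda_j=e^{-\lambda_j\tau_l}w_jYv_j$, so $\sum c_je^{-\lambda_j\tau_l}v_jw_j=0$ for every $l$. Multiplying by $A_l$ and summing over $l$ gives $\sum c_j\lambda_jv_jw_j=0$. With the case $l=0$, this yields
\[
\textstyle\sum_{j=2}^rc_j(\lambda_j-\lambda_1)v_jw_j=0 .
\]
This is impossible at a point where the $v_j$ are pairwise independent and so are the $w_j$. Indeed, there are at most three terms, each has rank one, and a sum of two has rank two.

For (G3), note that $d\geq3$ and that $\lambda e^{\lambda t}$ takes each value at most twice for real $\lambda$. A failure of (G3) therefore involves a nonreal root $\lambda$, its conjugate, and a root $\mu\neq0$ with $\re\mu\neq\re\lambda$. Comparing moduli determines $t$, and $\lambda e^{\lambda t}$ must be real. Hence
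\[
\arg\lambda+\frac{\im\lambda}{\re(\lambda-\mu)}\log\Big|\frac{\mu}{\lambda}\Big|\in\pi\mathbb{Z}.
\]
The left side is real analytic in the matrices. Replacing $A_0$ by $A_0+sI$, and $A_l$ by $e^{s\tau_l}A_l$ for $l\geq1$, shifts every root by $s\in\R$. The derivative of the left side in $s$ is a rational function with a pole at $s=-\mu$. So the left side is not locally constant.
\end{proof}

We next recall three standard facts; see \cite[Ch.~7]{HVL}, \cite[Ch.~3]{GLS}, and \cite{MP}. Call $\gamma\geq0$ \emph{admissible} if no root has real part $-\gamma$. By the \emph{strip} $(\gamma,\gamma')$ we mean the set $-\gamma'<\re s<-\gamma$.
\begin{itemize}
\item[(F1)] For admissible $\gamma$, there is a matrix function $G_\gamma$ on $\R$ whose two-sided Laplace transform on $\re s=-\gamma$ is $\Delta^{-1}$, and
\[
\textstyle\Gamma_\gamma:=\int_\R e^{\gamma t}\|G_\gamma(t)\|\,\mathrm{d}t<\infty .
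\]
If \eqref{lin} holds on $\R$ and $e^{\gamma t}y$, $e^{\gamma t}g$ are bounded, then $y=G_\gamma*g$.
\item[(F2)] For admissible $\gamma<\gamma'$, the difference $G_\gamma(t)-G_{\gamma'}(t)$ is the sum of the residues of $e^{st}\Delta(s)^{-1}$ in the strip $(\gamma,\gamma')$. In a basis of the complexified spectral subspace, it equals $Ve^{\Lambda t}W$, where $V$ represents $\phi\mapsto\phi(0)$ and $W$ is constant.
\item[(F3)] Let $\gamma$ be admissible, and let $P$ be the spectral projection for the roots with $\re\lambda>-\gamma$. If \eqref{lin} holds for $t\geq0$ and $y_0=Py_0$, then $z(t)=Py_t$ satisfies $\|\dot z-\Lambda z\|_\tau\leq C\|g\|$ and
\[
\textstyle\|y_t-z(t)\|_\tau\leq C\int_0^te^{-\gamma(t-s)}\|g(s)\|\,\mathrm{d}s .
\]
\end{itemize}

Given $\gamma<\gamma'$, define
\[
\kappa(t)=\min\{e^{-\gamma t},e^{-\gamma't}\},\quad [y](t)=\sup_{s\in\R}\kappa(t-s)\|y(s)\| .
\]
We have $\kappa(s)\kappa(t)\leq\kappa(s+t)$, with equality if $st\geq0$. In particular,
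\begin{equation}\label{weight}
\kappa(t-s)[y](s)\leq[y](t),\qquad\|y_t\|_\tau\leq e^{\gamma'\tau}[y](t).
\end{equation}

\begin{lemma}\label{L.obs}
Let $\gamma<\gamma'$ be admissible, and let the roots in the strip $(\gamma,\gamma')$ be visible. There is a constant $K$ with the following property. If \eqref{lin} holds on $\R$, $y=0$ on $(-\infty,0]$, and $e^{\gamma t}y$, $e^{\gamma t}g$ are bounded, then
\begin{equation}\label{obs}
[y](t)\leq K\big(\|y(t)\|+[g](t)\big)\quad\text{for all }t .
\end{equation}
The constant $K$ depends only on upper bounds for $\Gamma_\gamma$, $\Gamma_{\gamma'}$, $\|V\|$, $\|V^\dagger\|$, $\sup\zeta$, and $\|W\|\int_\R\zeta$. Here $V^\dagger$ is a left inverse of $V$, and $\zeta(t)=\kappa(-t)\|e^{\Lambda t}\|$.
\end{lemma}

\begin{proof}
The eigenvalues of $\Lambda$ lie in the strip, so $\zeta$ decays exponentially in both directions. Let $\tilde G$ equal $G_{\gamma'}$ for $t>0$ and $G_\gamma$ for $t<0$. Then $\int\|\tilde G\|/\kappa\leq\Gamma:=\Gamma_\gamma+\Gamma_{\gamma'}$. By (F1) and (F2),
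\[
y=\tilde G*g+Vz,\qquad z(t)=\int_{-\infty}^te^{\Lambda(t-r)}Wg(r)\,\mathrm{d}r .
\]
Hence $\|y-Vz\|\leq\Gamma[g]$, and visibility gives
\[
\|z(t)\|\leq\|V^\dagger\|\big(\|y(t)\|+\Gamma[g](t)\big).
\]
For any $s$, we have $z(s)=e^{\Lambda(s-t)}z(t)+\int_t^se^{\Lambda(s-r)}Wg(r)\,\mathrm{d}r$. Since $\kappa(t-s)=\kappa(t-r)\kappa(r-s)$ for $r$ between $s$ and $t$,
\[
\kappa(t-s)\|z(s)\|\leq\|z(t)\|\sup\zeta+[g](t)\,\|W\|\textstyle\int\zeta .
\]
Combining these bounds with $\|y(s)\|\leq\|V\|\|z(s)\|+\Gamma[g](s)$ and \eqref{weight} proves \eqref{obs}. If the strip contains no root, the terms with $z$ are absent.
\end{proof}

Far to the left, the real parts of the roots crowd together. The next lemma shows that $K$ can nevertheless stay bounded. It is needed only for Theorem~\ref{T.all}.

\begin{lemma}\label{L.far}
Let $L\phi=A\phi(0)+D\phi(-\tau)$, where $D$ has distinct nonreal eigenvalues $\mu_1,\dots,\mu_n$. Let $\alpha_l$ be the diagonal entries of $A$ in a corresponding eigenbasis, and suppose that
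\begin{equation}\label{phase}
\mu_le^{-\tau\alpha_l}\notin\R\quad\text{for }l=1,\dots,n .
\end{equation}
Then there are admissible numbers $\gamma_j\uparrow\infty$ such that the roots in each strip $(\gamma_j,\gamma_{j+1})$ are visible, and such that $\Gamma_{\gamma_j}$ and the constants $K$ of these strips are bounded in $j$.
\end{lemma}

\begin{proof}
Rescale time so that $\tau=1$, and work in the eigenbasis. Then $\Delta=\diag(\Delta_l)-B$, where $B$ is constant with zero diagonal and $\Delta_l(s)=s-\alpha_l-\mu_le^{-s}$. Write $s=-\gamma+\mathrm{i}\omega$, $r=e^\gamma$, and
\[
R_l=|\mu_l|r,\qquad\vartheta_l=\arg(s-\alpha_l)+\omega-\arg\mu_l .
\]
Throughout, $\gamma$ is large, and $o(1)$ refers to $\gamma\to\infty$. The law of cosines gives
\begin{equation}\label{cos}
|\Delta_l|\geq\big||s-\alpha_l|-R_l\big|,\qquad|\Delta_l|\geq R_l|\sin(\vartheta_l/2)| .
\end{equation}

\emph{Choice of the lines.} Suppose $|\Delta_l(s)|\leq\delta\leq1$. Since $\gamma^2/r\to0$, the first inequality shows that $\omega-\im\alpha_l=\pm(R_l+\nu)$ with $|\nu|\leq\delta+o(1)$, and that $\arg(s-\alpha_l)=\pm\pi/2+o(1)$. The second shows that $\vartheta_l=o(1)$ modulo $2\pi$. So $R_l$ is within $\delta+o(1)$ of a point of
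\[
\Sigma_l=\{\pm\arg(\mu_le^{-\alpha_l})-\pi/2\}+2\pi\mathbb{Z},
\]
the sign being that of $\omega$. By \eqref{phase}, the two progressions that form $\Sigma_l$ are disjoint.

Choose $\ell>0$ so that, for every $l$, distinct points of $\Sigma_l$ are more than $3\ell|\mu_l|$ apart. If $\delta>0$ is small enough, each interval $[2j\ell,(2j+1)\ell]$ contains a number $r_j$ with $\dist(|\mu_l|r_j,\Sigma_l)>2\delta$ for all $l$. Put $\gamma_j=\log r_j$ for large $j$. Then $|\Delta_l|>\delta$ on every line $\re s=-\gamma_j$.

Two zeros of $\Delta_l$ in one strip correspond to the same point of $\Sigma_l$, so they differ by $o(1)$. On a disc of radius $o(1)$, the derivative $\Delta_l'=1+\mu_le^{-s}$ is a nonzero constant times $1+o(1)$. Thus $\Delta_l$ has at most one zero in each strip, counting multiplicity.

\emph{Roots in a strip.} For $l\neq l'$, we have $|\Delta_l-\Delta_{l'}|\geq cr$. Wherever all $|\Delta_l|\geq\delta$, the matrix $Z=\diag(\Delta_l)^{-1}B$ therefore satisfies $\|Z\|\leq C$ and $\|Z^2\|\leq C/r$. At such points, $\diag(\Delta_l)-\nu B$ is invertible for all $\nu\in[0,1]$, and
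\begin{equation}\label{res}
\|\Delta^{-1}\|\leq C\max_l|\Delta_l|^{-1}.
\end{equation}
In particular, $\gamma_j$ is admissible. The subsets $\{|\Delta_l|<\delta\}$ of a strip have disjoint compact closures inside it. By Rouch\'e's theorem along the homotopy in $\nu$, each contains at most one root, counting multiplicity, and there are no other roots.

At a root with $|\Delta_l|<\delta$, the other diagonal entries have modulus at least $cr$. So the null vectors $v$ and $w$ can be taken within $C/r$ of the $l$th coordinate vector, and then $|w\Delta'v|\geq cr$. The residue of $\Delta^{-1}$ is $vw/(w\Delta'v)$. Consequently, the roots in the strip are visible, and we may take $\Lambda$ diagonal with
\[
\|V\|+\|V^\dagger\|\leq C,\qquad\|W\|\leq C/r .
\]
We have $\|\Delta^{-1}\|\leq C$ on the lines and $\|\Delta'\|\leq Cr$ in the strip, so the roots are at distance at least $c/r$ from the lines. Hence $\zeta(t)\leq e^{-c|t|/r}$ and $\|W\|\int\zeta\leq C$.

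\emph{The bound on $\Gamma_{\gamma_j}$.} On the line $\gamma=\gamma_j$, put $F(\omega)=\Delta(s)^{-1}$ and $\varrho(\omega)=1+\min_l\big||\omega|-R_l\big|$. If $|\omega|\geq R_l/2$, then $|s-\alpha_l|=|\omega|+O(1)$. Otherwise $|\Delta_l|\geq R_l/3$. With \eqref{cos} and $|\Delta_l|>\delta$, this gives
\[
|\Delta_l|\geq c\big(\varrho+r|\sin(\vartheta_l/2)|\big).
\]
Also, $\mathrm{d}\vartheta_l/\mathrm{d}\omega=1+o(1)$. Take a partition of unity $\eta_M(\omega)$, $M=1,2,4,\dots$, with $|\eta_M'|\leq C/M$ and support in $\{M/2\leq\varrho\leq2M\}$. This support is covered by $CM$ unit intervals. On its intersection with each of them, the substitution $\omega\mapsto\vartheta_l$ gives
\[
\int|\Delta_l|^{-2}\,\mathrm{d}\omega\leq\frac{C}{Mr},\qquad\int|\Delta_l|^{-4}\,\mathrm{d}\omega\leq\frac{C}{M^3r}.
\]
By \eqref{res} and $\|F'\|\leq Cr\|F\|^2$, we obtain
\[
\|\eta_MF\|_{L^2}^2\leq C/r,\qquad\|(\eta_MF)'\|_{L^2}^2\leq Cr/M^2 .
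\]
By Carlson's inequality, which follows from Cauchy--Schwarz and Plancherel, the inverse Fourier transform of a function $U$ has $L^1$ norm at most $C\|U\|_{L^2}^{1/2}\|U'\|_{L^2}^{1/2}$. For $U=\eta_MF$ the powers of $r$ cancel, and this bound is $CM^{-1/2}$. Summing over $M$ gives $\Gamma_{\gamma_j}\leq C$. Lemma~\ref{L.obs} now bounds $K$.
\end{proof}

\section{Dwell Time of the Event-Triggered Control Algorithm}\label{Sec3}

Consider the sampled-data loop
\begin{equation}\label{sys}
\begin{cases}
\dot x(t)=f\big(x_t,k(x(t_i))\big),&t\in[t_i,t_{i+1}),\\
x_0=\varphi\in\Ct,
\end{cases}
\end{equation}
where $f:\Ct\times\R^m\to\R^n$, $k:\R^n\to\R^m$, and $t_0=0$. With the measurement error $\epsilon(t)=x(t_i)-x(t)$, the event times are
\begin{gather}
t_{i+1}=\inf\{t\geq t_i:\|\epsilon(t)\|=\theta(t)\},\label{rule}\\
\theta(t)=\big(\sigma^p\rho(\|x(t)\|)^p+a^pe^{-pbt}\big)^{1/p}.\notag
\end{gather}
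Here $p\geq1$ is fixed, and $\rho$ is a fixed strictly increasing $C^1$ function with $\rho(0)=0$ and $\rho'(0)=1$. The design parameters are $\sigma>0$, $a\geq0$, and $b>0$. Up to a renaming of $\sigma$, this is the rule of \cite{ZGB} with $\chi(s)=s^p$ and $\alpha_1$ proportional to $\rho^p$. We call the loop \emph{linear} if $f$, $k$, and $\rho$ are linear. The following assumption is in force throughout.

\begin{assumption}\label{A1}
\mbox{}
\begin{itemize}
\item[(i)] The maps $f$ and $k$ are Lipschitz on bounded sets, vanish at the origin, and are differentiable there. The derivative $L$ of $\phi\mapsto f(\phi,k(\phi(0)))$ at $0$ has all its roots in $\re s<0$.
\item[(ii)] There is $\bar\sigma\in(0,1]$ such that, for all $\sigma\leq\bar\sigma$, $a\geq0$, $b>0$, and $R>0$, the solutions with $\|\varphi\|_\tau\leq R$ are bounded, as long as they exist, by a common nonincreasing function of $t$ that tends to zero.
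\end{itemize}
\end{assumption}

Condition (ii) follows from the hypothesis of \cite{ZGB}, which in this setting is a functional with $c\rho(\|\phi(0)\|)^p\leq\mathcal{V}(\phi)\leq\alpha(\|\phi\|_\tau)$ and $\mathrm{D}^+\mathcal{V}\leq-\mu\mathcal{V}+\|\epsilon\|^p$, where $\rho,\alpha\in\mathcal{K}_\infty$ and $\mu>0$. For a linear loop, (ii) follows from (i) by variation of constants and Gronwall's inequality. We always take $\sigma\leq\bar\sigma$.

Bounded solutions have bounded speed. So for $a>0$ they exist for all $t\geq0$ and are not Zeno. For $a=0$ we consider only $\varphi(0)\neq0$. Then $x$ cannot vanish on any $[t_i,t_{i+1}]$. Either the events accumulate at a finite time, at which $x$ tends to zero, or the solution exists for all $t\geq0$ and never vanishes.

\begin{definition}[Dwell Time]
A solution has a \emph{dwell time} if $\inf_i(t_{i+1}-t_i)>0$. Let
\[
h_R(T)=\inf\{t_{i+1}-t_i:\ \|\varphi\|_\tau\leq R,\ t_i\leq T\}.
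\]
The loop has a \emph{uniform dwell time} if $\inf_Th_R(T)>0$ for every $R>0$.
\end{definition}

Near the origin, $\|\epsilon\|\leq\theta\leq2\sigma\|x\|+ae^{-bt}$. By differentiability, there are a constant $C_0$, independent of $\sigma$, $a$, $b$, and a radius $r_0=r_0(\sigma)$ such that
\begin{equation}\label{loc}
\|\dot x(t)-Lx_t\|\leq C_0\big(\sigma\|x_t\|_\tau+ae^{-bt}\big)
\end{equation}
whenever $\|x_t\|_\tau\leq r_0$ and $ae^{-bt}\leq r_0$. We also require $1/2\leq\rho'\leq2$ on $[0,2r_0]$.

Two lemmas connect \eqref{obs} with the inter-event times. The first is the argument of \cite{Tab}.

\begin{lemma}\label{L.dwell}
Suppose $\|x_t\|_\tau\leq R'$, $0<\theta(t)\leq R'$, and $\|x_t\|_\tau\leq H\theta(t)$ on $[t_i,t_i+1]$, where $H\geq1$. Then $t_{i+1}-t_i\geq c/H$, where $c$ depends only on $f$, $k$, $\rho$, $b$, and $R'$.
\end{lemma}

\begin{proof}
We may assume that $h=t_{i+1}-t_i\leq1$. On $[t_i,t_{i+1}]$ we have $\|x(t_i)\|\leq\|x\|+\theta$, so $\|\dot x\|\leq CH\theta$ and $|\dot\theta|\leq CH\theta$. Hence
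\[
\theta(t_{i+1})=\|x(t_{i+1})-x(t_i)\|\leq CHh\,e^{CHh}\theta(t_{i+1}),
\]
which forces $CHh\geq1/2$.
\end{proof}

\begin{lemma}\label{L.step}
Let $\gamma$, $\gamma'$, and $K$ be as in Lemma~\ref{L.obs}, and let
\begin{equation}\label{small}
2KC_0e^{\gamma'\tau}\sigma\leq1 .
\end{equation}
Suppose $\gamma\leq b$ or $a=0$. Let $x$ be a solution on $[0,\infty)$ with $\|\varphi\|_\tau\leq R$ and $x(t)=O(e^{-\gamma t})$. Then:
\begin{itemize}
\item[1)] There is $M$, the same for all such solutions, such that for all $t\geq0$,
\[
\|x_t\|_\tau\leq2Ke^{\gamma'\tau}\big(\|x(t)\|+C_0ae^{-\min\{b,\gamma'\}t}+Me^{-\gamma't}\big).
\]
\item[2)] If $\gamma'\leq b$ or $a=0$, then either $x(t)=O(e^{-\gamma't})$, or $\|x_t\|_\tau\leq4Ke^{\gamma'\tau}\|x(t)\|$ for all large $t$.
\end{itemize}
\end{lemma}

\begin{proof}
By Assumption~\ref{A1}, inequality \eqref{loc} holds from a time $T_0\geq1+\tau$ that is common to all these solutions. Let $y(t)=\min\{t,1\}x(t)$ for $t\geq0$, and $y(t)=0$ for $t<0$. Then $g=\dot y-Ly_t$ vanishes for $t<0$, and
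\begin{equation}\label{force}
\|g(t)\|\leq C_0\sigma\|y_t\|_\tau+C_0ae^{-bt}+M_0\mathbf{1}_{[0,T_0]}(t)
\end{equation}
for $t\geq0$, with a common constant $M_0$. We have $\kappa(t)\leq e^{-\beta t}$ for every $\beta\in[\gamma,\gamma']$. So \eqref{weight} gives
\[
[g](t)\leq C_0\sigma e^{\gamma'\tau}[y](t)+C_0ae^{-\min\{b,\gamma'\}t}+Me^{-\gamma't}.
\]
Since $[y](t)$ is finite, \eqref{obs} and \eqref{small} imply
\begin{equation}\label{abs}
[y](t)\leq2K\big(\|y(t)\|+C_0ae^{-\min\{b,\gamma'\}t}+Me^{-\gamma't}\big).
\end{equation}
By \eqref{weight}, this proves 1) for $t\geq1+\tau$. Enlarging $M$ covers the earlier times.

In case 2), the last two terms of \eqref{abs} are $O(e^{-\gamma't})$. If $x$ is not $O(e^{-\gamma't})$, then
\[
e^{\gamma't}[y](t)\geq\sup_{s\leq t}e^{\gamma's}\|y(s)\|\to\infty .
\]
Those two terms are then $o([y](t))$, so $[y](t)\leq4K\|x(t)\|$ for large $t$.
\end{proof}

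We can now state the first result. It needs no genericity.

\begin{theorem}\label{T.unif}
Suppose Assumption~\ref{A1} holds and the roots with $\re\lambda\geq-\beta$ are visible, where $\beta>0$. There is $\sigma_0>0$ such that, for all $\sigma\in(0,\sigma_0]$ and $a,b,R>0$,
\[
h_R(T)\geq c\,e^{-(b-\beta)^+T}\quad\text{for all }T\geq0,
\]
with $c>0$ independent of $T$. In particular, the loop has a uniform dwell time if $b\leq\beta$.
\end{theorem}

\begin{proof}
Take $\gamma=0$ and $\gamma'>\beta$ such that no root has real part in $[-\gamma',-\beta)$. Choose $\sigma_0\leq\bar\sigma$ satisfying \eqref{small}. On bounded sets, $\theta(t)\geq c(\|x(t)\|+e^{-bt})$. So part 1) of Lemma~\ref{L.step} gives, for all $\|\varphi\|_\tau\leq R$,
\[
\|x_t\|_\tau\leq C\big(\|x(t)\|+e^{-\min\{b,\beta\}t}\big)\leq Ce^{(b-\beta)^+t}\theta(t).
\]
Lemma~\ref{L.dwell} completes the proof.
\end{proof}

If $L$ is generic, every $\beta<b_*$ is allowed in Theorem~\ref{T.unif}. We next show that $b_*$ cannot be improved. We need a solution that follows the $(n+1)$th mode for a long time and then passes through the origin. Event-triggered solutions need not depend continuously on their initial functions, so we apply a degree argument to a continuous substitute.

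\begin{theorem}\label{T.sharp}
Suppose Assumption~\ref{A1} holds, $n\geq2$, $L$ is generic, and $b_*<\beta<b$. There is $\sigma_0>0$ with the following property. For all $\sigma\in(0,\sigma_0]$ and $R>0$, there are $a_0,C>0$ such that
\[
h_R(T)\leq Ce^{-(b-\beta)T}\quad\text{for all }T\geq1\text{ and }a\in(0,a_0].
\]
\end{theorem}

\begin{proof}
Let $E$ and $P$ be the spectral subspace and projection of $\lambda_1,\dots,\lambda_d$. Let $|\cdot|$ be the Euclidean norm of the coordinates in an eigenbasis. Split $E=E'\oplus E''$ and $z=z'+z''$, where $E''$ belongs to the roots with real part $-b_*$. By (G1), $1\leq\dim E'\leq n$ and $\dim E''\leq2$. By (G2), evaluation at $0$ is injective on $E'$ and on $E''$, and it maps $E$ onto $\R^n$. Let $N\subset E$ be its kernel, which is nonzero, and let $J:\R^n\to E$ be a right inverse. In this proof $\sigma$ is small, and $c$, $C$ do not depend on $\sigma$, $a$, $R$, or $T$.

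\emph{Step 1: The target.} Since $L\phi=(\Lambda\phi)(0)$, the map $L$ is injective on $E''$. So $\|Lz\|\geq c|z|$ on a cone $\mathcal{Q}=\{|z'|\leq\eta|z''|\}$ with $\eta>0$. Since $N\cap E'=\{0\}$, the set $e^{\Lambda t}N\setminus\{0\}$ lies in the interior of $\mathcal{Q}$ for all $t\leq-T_1$, for some $T_1>0$. For such $t$, the map $Le^{\Lambda t}$ is injective on $N$. By analyticity of its Gram determinant, it is injective on $N$ for all but countably many $t$.

Moreover, $Le^{\Lambda t}$ does not vanish on all of $N$ for any $t\leq0$. Otherwise the diagonal map $\Lambda e^{\Lambda t}$ would preserve the space of linear relations among $v_1,\dots,v_d$. By (G2), each set of $n+1$ indices supports exactly one relation up to scale, and its $n+1$ coefficients are nonzero. That relation would be an eigenvector. Then all the numbers $\lambda_je^{\lambda_jt}$, $j\leq d$, would coincide, contrary to (G3).

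The space $N$ is not a countable union of proper subspaces. Hence there is $\phi^*\in N$ with
\begin{equation}\label{target}
|\phi^*|=1,\qquad Le^{\Lambda t}\phi^*\neq0\quad\text{for all }t\leq0 .
\end{equation}

\emph{Step 2: Perturbed linear solutions.} Let $y$ solve \eqref{lin} on $[0,T]$ with $y_0\in E\setminus\{0\}$ and $\|g(t)\|\leq2C_0\sigma\|y_t\|_\tau$. Put $z(t)=Py_t$. We claim that
\begin{equation}\label{cone}
\begin{gathered}
\|y_t-z\|_\tau+|\dot z-\Lambda z|\leq C\sigma|z|,\\
e^{-\beta t}|z(0)|\leq|z(t)|\leq|z(0)| .
\end{gathered}
\end{equation}
Apply (F3) with a fixed $\gamma$ slightly larger than $b_*$. As long as $\|y_t-z\|_\tau\leq|z|$, we have $\|g\|\leq C\sigma|z|$ and
\[
-b_*-C\sigma\leq\tfrac{\mathrm{d}}{\mathrm{d}t}\log|z|\leq\re\lambda_1+C\sigma .
\]
Then (F3) gives $\|y_t-z\|_\tau\leq C\sigma|z|/(\gamma-b_*-C\sigma)<|z|$. So the condition persists, and \eqref{cone} follows.

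Define
\[
\Phi(y)=z(T)+J\big((y_T-z(T))(0)\big)\in E .
\]
Then $\Phi(y)(0)=y(T)$ and $|\Phi(y)-z(T)|\leq C\sigma|z(T)|$, so $\Phi(y)\neq0$. We claim that if $\Phi(y)$ is a positive multiple of $\phi^*$, then
\begin{equation}\label{speed}
\|Ly_t\|\geq c_0\|y_t\|_\tau\quad\text{on }[0,T],
\end{equation}
with $c_0>0$ independent of $\sigma$ and $T$. For $t\geq T-T_1$, we have $z(t)/|z(T)|=e^{\Lambda(t-T)}\phi^*+O(\sigma)$, so \eqref{target} applies. If $T\geq T_1$, this also gives $z(T-T_1)\in\mathcal{Q}$. On the boundary of $\mathcal{Q}$, the gap between the two groups of roots yields
\[
\tfrac{\mathrm{d}}{\mathrm{d}t}\log(|z'|/|z''|)\geq c-C\sigma>0 .
\]
Hence $z(t)\in\mathcal{Q}$ for all $t\leq T-T_1$. With \eqref{cone}, this proves \eqref{speed}.

\emph{Step 3: Transversal events.} Call a pair $(t,\phi)$ \emph{regular} if
\begin{equation}\label{reg}
ae^{-bt}\leq\sigma\|\phi\|_\tau,\quad\|\phi\|_\tau\leq r_0,\quad c_0\|\phi\|_\tau\leq2\|L\phi\| .
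\end{equation}
Call it \emph{strictly regular} if these inequalities hold with their left sides doubled. Choose $r>0$ and then $a_0>0$, both small and independent of $T$, as follows. The sphere $S=\{\varphi\in E:|\varphi|=r\}$ lies in $\{\|\varphi\|_\tau\leq R\}$. For $a\leq a_0$, every $y$ of Step~2 with $y_0\in S$ satisfies the first two conditions of strict regularity. This is possible by \eqref{cone}, since $\beta<b$.

Let $x$ solve \eqref{sys}, \eqref{rule} with $\varphi\in S$. While $(t,x_t)$ stays regular, \eqref{loc} shows that \eqref{cone} applies to $x$. So there is $\delta\in(0,1)$, independent of $\sigma$, such that at such times $s,t$ with $|s-t|\leq\delta$,
\[
\|\dot x(s)-Lx_t\|\leq\tfrac14\|Lx_t\|,\quad\theta(s)+|\dot\theta(s)|\leq C\sigma\|Lx_t\| .
\]
On a regular interval of length $\delta/3$, the state moves by at least $\delta\|Lx_t\|/4$, which exceeds $2\max\theta$. So every such interval contains an event. From an event $t_i$ until the next one, as long as regularity lasts, we have
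\begin{equation}\label{trans}
\tfrac{\mathrm{d}}{\mathrm{d}t}\|\epsilon\|\geq\tfrac12\|Lx_{t_i}\|,\qquad\tfrac{\mathrm{d}}{\mathrm{d}t}(\|\epsilon\|-\theta)\geq\tfrac14\|Lx_{t_i}\| .
\end{equation}
Thus $\|\epsilon\|-\theta$ would change sign at each event if the input were not updated. Induction over the finitely many events now gives the following. On any compact interval that ends before regularity is lost, the event times and the solution depend continuously on the initial function at $\varphi$.

\emph{Step 4: Reaching the origin at time $T$.} Let $\psi(t,\phi)\in[0,1]$ be continuous, equal to $1$ on a neighborhood of the strictly regular pairs, and equal to $0$ at all pairs that are not regular. For $\varphi\in S$ with solution $x$, put
\[
m_\varphi(t)=\min_{0\leq s\leq t}\psi(s,x_s),\quad\xi_\varphi(t)=m_\varphi(t)\frac{\dot x(t)-Lx_t}{\|x_t\|_\tau},
\]
with $\xi_\varphi=0$ where $m_\varphi=0$. Then $\|\xi_\varphi\|\leq2C_0\sigma m_\varphi$.

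The map $\varphi\mapsto\xi_\varphi$ is continuous into $L^1(0,T)$. Indeed, let $\varphi_j\to\varphi$. Where $m_\varphi>0$, Step~3 gives $m_{\varphi_j}\to m_\varphi$, and $\xi_{\varphi_j}\to\xi_\varphi$ almost everywhere. Also $m_{\varphi_j}(0)\to m_\varphi(0)$. Since $m_\varphi$ is continuous and each $m_{\varphi_j}$ is nonincreasing, it follows that $m_{\varphi_j}\to0$ where $m_\varphi=0$. Dominated convergence proves the claim.

For $\nu\in[0,1]$, let $y^{\nu,\varphi}$ solve
\[
\dot y(t)=Ly_t+\nu\,\xi_\varphi(t)\|y_t\|_\tau,\qquad y_0=\varphi .
\]
By Gronwall's inequality and Step~2, $\Phi(y^{\nu,\varphi})$ is continuous in $(\nu,\varphi)$ and never zero. For $\nu=0$, it equals $e^{\Lambda T}\varphi$. For $\nu=1$, its normalization is therefore a map of degree $\pm1$ from $S$ to the unit sphere of $E$, and so it is onto. Choose $\varphi\in S$ such that $\Phi(y)$ is a positive multiple of $\phi^*$, where $y=y^{1,\varphi}$. Then $y(T)=0$. By \eqref{speed}, $(t,y_t)$ is strictly regular on $[0,T]$.

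In particular, $m_\varphi(0)=1$. On any interval $[0,t']$ where $m_\varphi=1$, the true solution $x$ satisfies the same equation as $y$, so $x=y$ there. Then $(t',x_{t'})$ is strictly regular, and $m_\varphi=1$ slightly beyond $t'$. Hence $x=y$ on $[0,T]$, and $x(T)=0$.

\emph{Step 5: A short inter-event time.} Let $t_{j-1}<t_j$ be the last two events in $[0,T]$. By Step~3, both lie in $[T-\delta,T]$. Since $x(T)=0$, we have $\|x(t_j)\|\leq\theta(T)=ae^{-bT}$, and so $\theta(t_j)\leq Cae^{-bT}$. By \eqref{trans}, \eqref{speed}, and \eqref{cone},
\[
t_j-t_{j-1}\leq\frac{2\theta(t_j)}{\|Lx_{t_{j-1}}\|}\leq\frac{Ca}{r}\,e^{-(b-\beta)T}.\qedhere
\]
\end{proof}

\begin{corollary}\label{C.iff}
Suppose Assumption~\ref{A1} holds, $n\geq2$, $L$ is generic, and $b\neq b_*$. For all sufficiently small $\sigma>0$, the loop has a uniform dwell time for every $a>0$ if and only if
\[
b<-\re\lambda_{n+1}.
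\]
For a linear loop, the equivalence holds for each fixed $a>0$.
\end{corollary}

\begin{proof}
If $b<b_*$, at most $n$ roots satisfy $\re\lambda\geq-b$. They are visible by (G2), and Theorem~\ref{T.unif} applies with $\beta=b$. If $b>b_*$, use Theorem~\ref{T.sharp}. In a linear loop, multiplying $\varphi$ and $a$ by the same positive number does not change the event times.
\end{proof}

\begin{remark}
For $b>b_*$ and small $a$, Theorems~\ref{T.unif} and~\ref{T.sharp} also locate the exponential rate at which $h_R(T)$ decays: it tends to $b-b_*$ as $\sigma\to0$. The lower bound in \cite{Note} has the certified decay rate in place of $b_*$. A delay-free plant has only $n$ roots, and they are visible. Theorem~\ref{T.unif} then places no restriction on $b$, in agreement with \cite{Tab}.
\end{remark}

The solution constructed in Theorem~\ref{T.sharp} depends on $T$. The next theorem shows that this is unavoidable. It asks only that the roots on each single vertical line be visible, and these are typically one real root or one conjugate pair.

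\begin{theorem}\label{T.each}
Suppose Assumption~\ref{A1} holds, $b>0$, and the roots on each line $\re s=-\beta$ with $\beta\leq b$ are visible. This is true for every $b$ if $n\geq2$ and $L$ is generic. There are $\sigma_0,c>0$ such that, for all $\sigma\in(0,\sigma_0]$ and $a>0$, every solution has a dwell time, and
\[
t_{i+1}-t_i\geq c\sigma\quad\text{for all sufficiently large }t_i .
\]
\end{theorem}

\begin{proof}
Choose admissible $0=\gamma_0<\cdots<\gamma_q\leq b<\gamma_{q+1}$ so that the roots in each strip $(\gamma_j,\gamma_{j+1})$, if any, have a common real part, which is at least $-b$. Choose $\sigma_0\leq\bar\sigma$ so that \eqref{small} holds for all these strips.

Every solution is $O(e^{-\gamma_0t})$. Apply part 2) of Lemma~\ref{L.step} for $j=0,\dots,q-1$ in turn. Either $\|x_t\|_\tau\leq C\|x(t)\|$ for large $t$, or we arrive at $x(t)=O(e^{-\gamma_qt})$. In the second case, apply part 1) to the last strip, and note that $Me^{-\gamma_{q+1}t}\leq ae^{-bt}$ for large $t$. In both cases,
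\[
\|x_t\|_\tau\leq C\big(\|x(t)\|+ae^{-bt}\big)\leq3C\theta(t)/\sigma
\]
for large $t$, with $C$ independent of $\sigma$, $a$, and $\varphi$. Lemma~\ref{L.dwell} with $R'=1$ gives the asserted bound. Only finitely many events occur earlier, so the solution has a dwell time.
\end{proof}

When $n=1$, a conjugate pair is never visible, and the conclusion fails.

\begin{proposition}\label{P.scalar}
Suppose Assumption~\ref{A1} holds and $n=1$. Suppose $\lambda_1,\lambda_2$ are simple nonreal conjugate roots, all other roots have smaller real part, and $b>b_*=-\re\lambda_1$. For all sufficiently small $\sigma>0$, and then all sufficiently small $a>0$, some solution has no dwell time. For a linear loop, every $a>0$ is allowed.
\end{proposition}

\begin{proof}
Fix $\beta\in(b_*,b)$, and let $E$ be the spectral subspace of $\lambda_1,\lambda_2$. The proof of \eqref{cone} and the choice of $S$ and $a_0$ remain valid. Take any $\varphi\in S$. The first two inequalities of \eqref{reg} imply \eqref{cone} for $x$, which in turn implies their strict versions. So all of these hold for all $t\geq0$.

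By \eqref{cone}, $z(t)$ rotates with angular speed $|\im\lambda_1|+O(\sigma)$. Hence $x$ has arbitrarily large zeros $T$. The map $z\mapsto(z(0),Lz)$ is injective on $E$. So there are $c_0,\delta>0$, independent of $\sigma$ and $T$, with $\|Lx_t\|\geq c_0\|x_t\|_\tau$ on $[T-\delta,T]$. After decreasing $\delta$, the estimates of Steps~3 and~5 apply on this interval. They give an inter-event time at most $C(a/r)e^{-(b-\beta)T}$. The linear case follows by scaling.
\end{proof}

In Theorem~\ref{T.each}, $\sigma_0$ may tend to zero as $b\to\infty$. Our last result removes this dependence for plants of the form
\begin{equation}\label{semi}
f(\phi,u)=f_0(\phi(0),u)+D\phi(-\tau),
\end{equation}
for which $L\phi=A\phi(0)+D\phi(-\tau)$. It also covers the original rule of \cite{Tab}.

\begin{theorem}\label{T.all}
Suppose Assumption~\ref{A1} holds for a plant \eqref{semi}. Suppose $D$ has $n$ distinct nonreal eigenvalues, \eqref{phase} holds, and the roots on each vertical line are visible. There is $\sigma_0>0$ such that, for every $\sigma\in(0,\sigma_0]$,
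\begin{itemize}
\item[1)] for all $a,b>0$, every solution has a dwell time;
\item[2)] for $a=0$, every solution with $\varphi(0)\neq0$ either is Zeno or has a dwell time.
\end{itemize}
\end{theorem}

\begin{proof}
For a plant \eqref{semi}, inequality \eqref{loc} holds with $\|x(t)\|$ in place of $\|x_t\|_\tau$ on the right. So \eqref{force} holds with $\|y(t)\|$ in place of $\|y_t\|_\tau$, and Lemma~\ref{L.step} needs only $2KC_0\sigma\leq1$ instead of \eqref{small}.

Take the sequence of Lemma~\ref{L.far}. Prepend finitely many admissible numbers, starting at $0$, so that the roots in each new strip lie on one vertical line. The constants $K$ and $\Gamma_{\gamma_j}$ are bounded along the whole sequence, say by $\bar K$. Let $\sigma_0=\min\{\bar\sigma,1/(2\bar KC_0)\}$.

For $a>0$, the proof of Theorem~\ref{T.each} applies, with $q$ determined by $\gamma_q\leq b<\gamma_{q+1}$. This proves 1).

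Let $a=0$, and let $x$ be a non-Zeno solution. It never vanishes for $t\geq0$. Apply part 2) of Lemma~\ref{L.step} to the strips in turn. If its second alternative ever occurs, Lemma~\ref{L.dwell} gives a dwell time. Otherwise $x(t)=O(e^{-\gamma_jt})$ for every $j$. Then $Y_j=\sup_te^{\gamma_jt}\|y(t)\|$ is finite, and (F1) and \eqref{force} give
\[
Y_j\leq\bar K\big(C_0\sigma Y_j+M_0e^{\gamma_jT_0}\big).
\]
Hence $\|x(t)\|\leq2\bar KM_0e^{-\gamma_j(t-T_0)}$ for $t>T_0$, where $M_0$ and $T_0$ do not depend on $j$. Letting $j\to\infty$ gives $x(t)=0$ for $t>T_0$, a contradiction.
\end{proof}

\begin{remark}
The matrices $D$ without real eigenvalues form an open set, which is nonempty exactly when $n$ is even. On this set, the three spectral conditions of Theorem~\ref{T.all} hold for almost every $(A,D)$. Distinctness of the eigenvalues is clear, and visibility follows from Lemma~\ref{L.gen}. Condition \eqref{phase} excludes only countably many values of $\im\alpha_l$. This is a nonzero linear function of $A$, as the choice $A=D$ shows.
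\end{remark}

\section{Illustrative Examples}\label{Sec4}

The approximate root locations quoted below are numerical. They are not used to verify the hypotheses.

\begin{example}
Consider the scalar loop of \cite{ZG,ZGB},
\[
\dot x(t)=-0.1x(t-16)+u(t),\qquad k(x)=-0.2x,
\]
with $\rho(s)=s$.
\end{example}

With $w=16(\lambda+0.2)$, the characteristic equation is $we^w=-1.6e^{3.2}$. The right side is less than $-1/e$, so all roots are nonreal and simple. Taking moduli shows that roots with equal real parts are conjugate, and that all roots have $\re\lambda<0$. The leading pair is approximately $-0.047\pm0.148\mathrm{i}$. For small $\sigma$, Theorem~\ref{T.unif} gives a uniform dwell time if $b<b_*\approx0.047$. If $b>b_*$, Proposition~\ref{P.scalar} gives a solution with no dwell time. In this example the first and the $(n+1)$th roots have the same real part, so the decay rate of the loop is the true limit.

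\begin{example}
Consider the machine-tool model of \cite{Note},
\begin{align*}
\dot x_1&=x_2+x_1^2x_2+u,\\
\dot x_2&=-x_1-0.5x_2-0.3x_1(t-1)-x_1^3,
\end{align*}
with $k(x)=-x_1$, $p=2$, and $\rho(s)=s$.
\end{example}

The quadratic functional given in \cite{Note} verifies Assumption~\ref{A1}(ii). The characteristic equation is
\[
Q(s)+0.3e^{-s}=0,\qquad Q(s)=(s+0.75)^2+0.9375 .
\]
It has infinitely many roots. None is real, and none has $\re s\geq0$, where $|Q|>1$. A multiple root would satisfy $Q+Q'=(s+1.5)(s+2)=0$, so all roots are simple. The vectors $v_j=(1,\lambda_j+1)^T$ are pairwise independent, which is (G2).

On a line $\re s=-\beta$ with $\beta\geq2$, the modulus $|Q|$ increases strictly with $|\im s|$, starting from $Q(-\beta)$. We have $Q(-\beta)>0.3e^\beta$ for $\beta=2$ and for $\beta=2.9$. By Rouch\'e's theorem, exactly two roots satisfy $\re s\geq-2.9$, and both satisfy $\re s>-2$. Each line further left carries at most one conjugate pair, so (G1) holds. Finally, $|\lambda_1+0.75|^2\leq0.9375+0.3e^2$ gives $|\lambda_1|<2.6<|\lambda_3|$. Hence $|\lambda_1e^{\lambda_1t}|<|\lambda_3e^{\lambda_3t}|$ for $t\leq0$, which implies (G3).

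Numerically,
\[
\lambda_{1,2}\approx-0.54\pm1.10\mathrm{i},\qquad\lambda_{3,4}\approx-4.91\pm4.84\mathrm{i}.
\]
By Corollary~\ref{C.iff}, the critical value for a uniform dwell time is $b_*\approx4.91$, about nine times the decay rate of the loop. By Theorem~\ref{T.each}, every solution has a dwell time for larger $b$ as well. Both statements require $\sigma$ to be small, and we do not claim them for the particular value simulated in \cite{Note}.

\begin{example}
Consider the planar loop
\[
\dot x(t)=\begin{pmatrix}0&-1\\1&0\end{pmatrix}x(t-1)+u(t),\qquad k(x)=-2x,
\]
with $\rho(s)=s$.
\end{example}

Here $\mu_l=\pm\mathrm{i}$ and $\alpha_l=-2$, so \eqref{phase} holds. The roots solve $\lambda+2=\pm\mathrm{i}e^{-\lambda}$. They are nonreal and simple, and they have negative real parts. Taking moduli shows that each vertical line carries at most one conjugate pair. The null vectors of such a pair are the two eigenvectors of $D$, so the pair is visible. By Theorem~\ref{T.all}, one small $\sigma$ gives every solution a dwell time, for all $a,b>0$. With $a=0$, it gives a dwell time to every non-Zeno solution.

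\section{Conclusions}\label{Sec5}

For generic time-delay loops of dimension $n\geq2$ that satisfy Assumption~\ref{A1}, and for small relative thresholds, the critical decay rate for a uniform dwell time under the rule of \cite{ZGB} is that of the $(n+1)$th characteristic root. Beyond this rate, every individual solution still has a dwell time, in contrast with oscillatory scalar loops.

Several cases are not settled here. We have not treated the boundary value $b=b_*$, or sharpness for scalar loops with a real leading root. Condition \eqref{small} may be much more restrictive than the stability bound $\sigma\leq\bar\sigma$, and the critical value of $b$ for larger $\sigma$ is unknown. It is also open whether Theorem~\ref{T.all} has a counterpart when the delay matrix has a real eigenvalue. In that case, the null vectors of distant conjugate roots can become nearly parallel, and the proof of Lemma~\ref{L.far} no longer applies.

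\end{document}
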